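# Optimal Sample Complexity for Interpolated Bilinear Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Hamiltonian methods converge linearly on nonsingular bilinear games whose components share an equilibrium. We determine how far any method can improve on them, even one that chooses components adaptively and reads them in full. Let $\kappa$ be the largest norm of a component matrix divided by the smallest singular value of the mean matrix. We show that the dimension-free minimax squared error after $k$ samples is exactly $(1-\kappa^{-2})^k$, and that the *biased* stochastic Hamiltonian method attains it. Strongly monotone quadratic games admit the rate $(1-\kappa^{-1})^k$, so sampling separates two classes with the same deterministic complexity. For $n$ components in dimension $d$, we prove that the sample complexity is $\Theta(\min\{n,\ \kappa^2\log(1/\epsilon),\ \kappa\log d\})$, with absolute constants. The lower bounds come from a new construction of bounded matrices whose mean is well conditioned, but whose random subfamilies have a common kernel close to a fixed vector.

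## 1 Introduction

This paper concerns the stochastic bilinear game

$$\min_{x_1\in\mathbb R^d}\max_{x_2\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\big(x_1^\top b_i+x_1^\top A_ix_2+c_i^\top x_2\big).\tag{1}$$

We assume that $\|A_i\|\le1$ for every $i$, and that $A=\frac1n\sum_iA_i$ is invertible with $\|A^{-1}\|\le\kappa$. The task is to approximate the unique equilibrium $x^*$.

Loizou et al. (2020) proved last-iterate guarantees for (1) using stochastic Hamiltonian gradient descent (SHGD). Their method replaces the biased gradient estimator of Mescheder et al. (2017) by an unbiased one. In their Appendix G.1.2 they consider **interpolated games**, in which $x^*$ is an equilibrium of every component. There the biased method was unexpectedly the fastest in their experiments. They also propose momentum and non-uniform sampling as ways to speed up Hamiltonian methods.

Substantial improvement might seem possible. Deterministic bilinear games need only $O(\kappa\log(1/\epsilon))$ gradients, and interpolation removes all noise at the solution. The usual hard instances do not exclude this rate. Hiding the signal in rare components costs only $\kappa$ samples, because the components are bounded. Adding generic noise makes each $A_i$ invertible, and then one sample determines $x^*$.

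We show that $\kappa^2$ samples can nevertheless be necessary, and we determine when. Our results are as follows.

- **An exact minimax rate.** No method guarantees an expected squared error below $(1-\kappa^{-2})^k$ after $k$ samples, uniformly in $n$ and $d$. Biased SHGD attains this value for every $k$ (Theorem 6.1).
- **The complexity for all problem sizes.** The number of components that must be read is $\Theta(\min\{n,\kappa^2\log(1/\epsilon),\kappa\log d\})$ (Theorem 6.2).
- **Polynomial dimension.** The $\kappa\log d$ bound depends on exact data. With polynomially small perturbations, $\Omega(\kappa^{2-\eta})$ samples are needed in polynomial dimension, for every fixed $\eta>0$ (Theorem 6.3).
- **The cause of the difficulty.** The rate improves to $(1-\kappa^{-1})^k$ for strongly monotone quadratic games, and for (1) when all matrices are known in advance (Proposition 6.4).

## 2 Further Related Work

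Vaswani et al. (2019) proved linear convergence of stochastic extragradient on interpolated bilinear games. The closest work to ours is Li et al. (2022), who accelerate this method by averaging and restarting. Their rate is optimal when the coupling matrix is deterministic, but their step-size shrinks as its variance grows. Theorem 6.1 shows that such a loss is unavoidable.

For deterministic bilinear games, $\Omega(\kappa\log(1/\epsilon))$ gradients are necessary (Ibrahim et al., 2020; Azizian et al., 2020). Dereziński et al. (2026) and Shamir (2026) prove the corresponding bound for randomized matrix-vector algorithms for linear systems. Han et al. (2021) prove an $\Omega((n+\sqrt n\kappa)\log(1/\epsilon))$ bound for linear-span methods on strongly convex–strongly concave finite sums. They assume only average smoothness, which permits rare components of large norm. Peng et al. (2026) treat individually smooth components in nonconvex minimization. These bounds all count local or proximal queries, whereas ours hold when each sampled component is revealed completely. We know of no earlier lower bound above order $\kappa\log(1/\epsilon)$ for our class.

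Several ingredients have precedents. The upper bound in Theorem 6.1 is the standard analysis of randomized Kaczmarz and of SGD on consistent least squares (Strohmer & Vershynin, 2009; Needell et al., 2016). Limits to acceleration in stochastic least squares are discussed by Jain et al. (2018). Matrix concentration (Tropp, 2012) gives exact recovery from $O(\kappa^2\log d)$ samples, or $O(\kappa\log d)$ if the matrices are positive semidefinite. We obtain the latter bound for arbitrary matrices by counting ranks.

On the lower-bound side, rotation arguments are classical; see, for example, Warmuth & Vishwanathan (2005). Our kernel vectors are truncations of the product, or coherent, states of quantum spin systems. Our second construction uses a one-sided membership filter in the sense of Bloom (1970) and Carter et al. (1978). Feldman (2016) similarly uses exponentially many directions so that one of them escapes a sample.

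## 3 Technical Preliminaries

### 3.1 Interpolated Games

Write $x=(x_1,x_2)$. The signed gradient of component $i$ and its Jacobian are

$$\xi_i(x)=\begin{pmatrix}A_ix_2+b_i\\-A_i^\top x_1-c_i\end{pmatrix},\qquad J_i=\begin{pmatrix}0&A_i\\-A_i^\top&0\end{pmatrix}.$$

Their averages are $\xi$ and $J$. Norms are Euclidean or spectral unless marked otherwise.

**Definition 3.1.** A family of square matrices is *$\kappa$-admissible* if each has norm at most $1$ and their mean has smallest singular value at least $1/\kappa$. The class $\mathcal G(n,d,\kappa)$ consists of the games (1) with $\kappa$-admissible matrices, $\|x^*\|\le1$, and $\xi_i(x^*)=0$ for all $i$.

For these games, $\xi_i(x)=J_i(x-x^*)$, $\|J_i\|\le1$ and $\|J^{-1}\|\le\kappa$.

### 3.2 Methods and Complexity

A *method with $k$ samples* knows $n,d,\kappa$. It chooses up to $k$ indices, adaptively and possibly at random, and receives $(A_i,b_i,c_i)$ for each. It then outputs a point $\hat x$. Its computation and memory are unrestricted.

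One sample answers every gradient, Jacobian or proximal query about that component. Our lower bounds therefore apply to all these oracles, with a full gradient counted as $n$ samples.

**Definition 3.2.** The *dimension-free minimax error* is

$$R_k(\kappa)=\sup_{n,d}\ \inf_{\text{methods with }k\text{ samples}}\ \sup_{\mathcal G(n,d,\kappa)}\ \mathbb E\|\hat x-x^*\|^2.$$

The *sample complexity* $N(n,d,\kappa,\epsilon)$ is the least $k$ for which some method achieves $\|\hat x-x^*\|^2\le\epsilon$ with probability at least $2/3$ on every game in $\mathcal G(n,d,\kappa)$.

## 4 Hard Games and Their Common Kernels

We first reduce lower bounds to a question about kernels, and then give two constructions. The proofs are in Appendix A.

For $T\subseteq[n]$, let $P_T$ be the orthogonal projector onto $\bigcap_{i\in T}\ker A_i$.

**Proposition 4.1.** Let $A_1,\dots,A_n\in\mathbb R^{d\times d}$ be $\kappa$-admissible, let $v$ be a unit vector, and let $T$ be a uniformly random $k$-subset of $[n]$. Every method with $k$ samples satisfies

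$$\sup_{\mathcal G(n,d,\kappa)}\mathbb E\|\hat x-x^*\|^2\ge\mathbb E\|P_Tv\|^2,\qquad
\sup_{\mathcal G(n,d,\kappa)}\mathbb P\big[\|\hat x-x^*\|^2>\epsilon\big]\ge\tfrac12\,\mathbb P\big[\|P_Tv\|^2>\epsilon\big].$$

### 4.1 The Subset Game

Fix $s\in(0,1)$ and an integer $1\le r\le n$, and put $\beta=\sqrt{1-s^2}$. Index the coordinates by the sets $S\subseteq[n]$ with $|S|\le r$. Define

$$(A_iy)_S=\begin{cases}s\,y_S-\beta\,y_{S\cup\{i\}},&i\notin S,\\0,&i\in S,\end{cases}\tag{2}$$

with the convention $y_{S'}=0$ for $|S'|>r$. Let $v$ be the coordinate vector of the empty set.

Every component responds to $v$ in the same way, since $A_iv=sv$. However, row $\emptyset$ of $A_i$ cannot distinguish $y_\emptyset$ from the private coordinate $y_{\{i\}}$. To keep the mean well conditioned, other components $j$ must test this private coordinate. They in turn confuse it with $y_{\{i,j\}}$, and so on.

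**Proposition 4.2.** The matrices (2) satisfy $\|A_i\|\le1$ and $\|A-sI\|\le r/n+\sqrt{r/n}$. For every $T$ with $|T|\le k$, there is a vector $w$ such that

$$\langle w,v\rangle=1,\qquad\|w\|^2\le(1-s^2)^{-k},\qquad\|A_iw\|^2\le(ks^2/\beta^2)^r\quad(i\in T).$$

If $k\le r$, then $A_iw=0$ for all $i\in T$, and hence $\|P_Tv\|^2\ge(1-s^2)^k$.

### 4.2 The Filtered Game

To defeat $k\approx\kappa^2$ samples, the subset game uses $\log d\gtrsim\kappa^2$. The correct threshold turns out to be $\log d\approx\kappa$.

Stopping the recursion early saves dimension, but it leaves a small residual that destroys the kernel. We absorb this residual in extra coordinates, each tested by only a few components. They are arranged so that some of them are missed by the entire sample.

**Proposition 4.3.** Let $M\ge q\ge2^{16}$ be integers and let $\mathcal I=[M]\times[q]$. There are an $8q$-admissible family $(C_i)_{i\in\mathcal I}$ in dimension at most $2^{11M}$ and a unit vector $v$ with the following property. If a random set $U\subseteq\mathcal I$ satisfies

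$$\mathbb P[W\subseteq U]\le2^{-12|W|}\quad\text{for all }W\subseteq\mathcal I,\tag{3}$$

then the projector $P_U$ onto $\bigcap_{i\in U}\ker C_i$ satisfies $\|P_Uv\|^2\ge e^{-M/(32q)}$ with probability at least $3/4$.

## 5 Hamiltonian Methods for Interpolated Games

The Hamiltonian is $\mathcal H=\frac12\|\xi\|^2$. The SHGD of Loizou et al. (2020) draws independent uniform indices $i,j$ and takes a step against the unbiased estimate

$$\nabla\mathcal H_{i,j}=\tfrac12\big(J_i^\top\xi_j+J_j^\top\xi_i\big).$$

Our upper bounds use the single-sample Hamiltonians $\frac12\|\xi_i\|^2$ instead. Their gradients are biased estimates of $\nabla\mathcal H$, but under interpolation they all vanish at $x^*$. All iterative methods below start at $x^0=0$.

> **Algorithm 1 (Biased SHGD).** At each step, draw $i$ uniformly from $[n]$ and set $x^{t+1}=x^t-J_i^\top\xi_i(x^t)$.

> **Algorithm 2 (Sampled Hamiltonian minimization).** Draw $i_1,\dots,i_k$ independently and uniformly. Output any minimizer of $\sum_{t=1}^k\|\xi_{i_t}(x)\|^2$.

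Algorithm 1 does not need to know $\kappa$. Each step can be computed from two gradients, because $J_i^\top u=\xi_i(x)-\xi_i(x+u)$.

## 6 Complexity Analysis

The proofs for this section are in Appendix B.

### 6.1 The Dimension-Free Rate

**Theorem 6.1.** For every $\kappa>1$ and $k\ge1$,

$$R_k(\kappa)=\big(1-\kappa^{-2}\big)^k.$$

Algorithm 1 achieves this bound on every class $\mathcal G(n,d,\kappa)$.

Thus momentum, variance reduction and adaptive sampling cannot improve even the constant in this guarantee. In the hard games, all components have the same singular values, so sampling by norms does not help. The mean matrix is arbitrarily close to a multiple of an orthogonal matrix, so the difficulty comes entirely from sampling.

### 6.2 Finite Dimension and Finite Sums

**Theorem 6.2.** For all $n\ge1$, $d\ge2$, $\kappa\ge2$ and $\epsilon\in(0,1/2]$,

$$N(n,d,\kappa,\epsilon)=\Theta\big(\min\{n,\ \kappa^2\log(1/\epsilon),\ \kappa\log d\}\big),$$

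with absolute constants. Moreover, Algorithm 2 returns $x^*$ exactly with probability at least $1-2d(1-1/\kappa)^k$.

At constant accuracy, the complexity is therefore of order $\kappa^2$ precisely when $n\gtrsim\kappa^2$ and $\log d\gtrsim\kappa$.

The saving in lower dimension is fragile. In the *$\tau$-inexact model*, $k$ indices are drawn independently and uniformly. An adversary who sees all of them then changes each sampled $A_i$, $b_i$ and $c_i$ by at most $\tau$ in norm, keeping $\|A_i\|\le1$.

**Theorem 6.3.** Let $\kappa\ge4$ and $\eta,\tau\in(0,1)$. There are $n$ and $d\le\kappa^4\tau^{-8/\eta}$ such that, in the $\tau$-inexact model, every estimator with $k\le\kappa^{2-\eta}/16$ samples has worst-case error $\mathbb E\|\hat x-x^*\|^2>1/2$ on $\mathcal G(n,d,\kappa)$. In every dimension, the perturbations move the $k$-th iterate of Algorithm 1 by at most $5k\tau$.

Taking $\tau=\kappa^{-3}$ shows that the exponent $2$ is optimal in polynomial dimension among estimators that tolerate such errors.

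### 6.3 Comparisons and Noisy Games

**Proposition 6.4.**

(a) *Strong monotonicity.* Let $\xi_i(x)=J_i(x-x^*)$ with $\|x^*\|\le1$, where the $J_i$ are arbitrary matrices of norm at most $1$. Suppose that $\langle Ju,u\rangle\ge\|u\|^2/\kappa$ for all $u$. Single-sample consensus optimization, $x^{t+1}=x^t-\frac12(I+J_i^\top)\xi_i(x^t)$, satisfies $\mathbb E\|x^k-x^*\|^2\le(1-\kappa^{-1})^k$.

(b) *Known matrices.* Suppose that $A_1,\dots,A_n$ are given in advance and a sample reveals $(b_i,c_i)$. Then the minimax error on $\mathcal G(n,d,\kappa)$ is at most $(1-\kappa^{-1})^k$.

(c) *Unbiased SHGD.* For rational $\kappa>1$, the worst-case error of SHGD after $k$ steps, over all $n,d$ and with the best deterministic step-sizes, is exactly $(1-\kappa^{-4})^k$.

Part (a) and Theorem 6.1 show that giving up strong monotonicity squares the dependence on $\kappa$. It has no such cost in the deterministic setting.

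In the example for (c), every $\mathcal H_{i,j}$ is $1$-smooth, but the expected smoothness constant is $\kappa^2$. So the value $\mathcal L=L_{\max}$ quoted in Section 6 of Loizou et al. (2020) can fail when the $\mathcal H_{i,j}$ are nonconvex.

**Corollary 6.5.** Replace interpolation by the condition $\frac1n\sum_i\|\xi_i(x^*)\|^2\le\sigma^2$. For $\kappa\ge2$ and $\epsilon\le1/4$, the supremum of the sample complexity over $n,d$ is

$$\Theta\big(\kappa^2\log(1/\epsilon)+\kappa^2\sigma^2/\epsilon\big).$$

The second term is the familiar statistical rate (see Li et al., 2022). What is new is that the first term is necessary.

## 7 Conclusion and Extensions

We have determined the sample complexity of interpolated bilinear games up to constants, and their dimension-free minimax error exactly. The biased Hamiltonian method is optimal in the latter sense. The lower bounds also apply to any larger class, such as the games satisfying the "sufficiently bilinear" inequality used by Loizou et al. (2020).

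Our upper bounds assume that $A$ is invertible, and Theorem 6.2 counts samples rather than arithmetic. We leave open the optimal number of exact gradient calls when $d$ is polynomial in $\kappa$ or when $n\ll\kappa^2$.

# Supplementary Material

Appendix A proves the propositions of Section 4. Appendix B combines them with upper bounds to prove the results of Section 6.

We use two elementary norm bounds. If the rows of a matrix have disjoint supports, its norm is the largest row norm. If all nonzero entries equal $\alpha$, with at most $a$ in each row and $b$ in each column, its norm is at most $|\alpha|\sqrt{ab}$ (Schur's test).

## A Proofs of Main Propositions

### A.1 Proof of Proposition 4.1

Let $\pi$ be a uniform permutation of $[n]$ and let $V$ be an independent Haar orthogonal matrix. Give component $i$ the data

$$\big(A_{\pi(i)}V^\top,\ -A_{\pi(i)}v,\ 0\big).$$

This game belongs to $\mathcal G(n,d,\kappa)$ and has equilibrium $x^*(V)=(0,Vv)$. It suffices to prove both bounds on average over this game. We may fix the method's random seed and assume that it reads $k$ distinct indices $i_1,\dots,i_k$.

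Put $j_t=\pi(i_t)$. Given $V,j_1,\dots,j_{t-1}$, the index $i_t$ is determined, and $j_t$ is uniform among the unused values. Hence $(j_1,\dots,j_k)$ is a uniform sequence of distinct indices, independent of $V$.

Condition on this sequence, and let $T$ be its set of values. The matrix $V'=V(I-2P_T)$ is also Haar distributed. For $j\in T$ we have $A_jP_T=0$, so $A_jV'^\top=A_jV^\top$. Thus $V$ and $V'$ produce the same answers and the same output $\hat x$. Their equilibria are at distance $2\|P_Tv\|$, so

$$\tfrac12\|\hat x-x^*(V)\|^2+\tfrac12\|\hat x-x^*(V')\|^2\ge\|P_Tv\|^2.$$

The two errors have the same conditional law. Taking expectations gives the first bound. If $\|P_Tv\|^2>\epsilon$, at least one of the two squared errors exceeds $\epsilon$, which gives the second. ∎

### A.2 Proof of Proposition 4.2

The nonzero rows of $A_i$ have disjoint supports and norm at most $1$. Hence $\|A_i\|\le1$. Averaging (2) gives

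$$(Ay)_S=s\Big(1-\frac{|S|}n\Big)y_S-\frac\beta n\sum_{i\notin S}y_{S\cup\{i\}}.$$

The diagonal part is within $r/n$ of $sI$. The other part has at most $n$ entries per row and $r$ per column, so its norm is at most $\sqrt{r/n}$.

Set $w_S=(s/\beta)^{|S|}$ for $S\subseteq T$, and $w_S=0$ otherwise. Then $w_\emptyset=1$ and

$$\|w\|^2\le(1+s^2/\beta^2)^k=(1-s^2)^{-k}.$$

Let $i\in T$ and $i\notin S$. If $|S|<r$, then $sw_S=\beta w_{S\cup\{i\}}$, so row $S$ of $A_iw$ vanishes. The only nonzero rows therefore have $|S|=r$ and $S\subseteq T\setminus\{i\}$. There are at most $k^r$ of them, each with value $s(s/\beta)^r$. This proves the residual bound.

If $k\le r$, there are no such rows. Then $w$ is in the common kernel, and $\|P_Tv\|^2\ge\langle w,v\rangle^2/\|w\|^2\ge(1-s^2)^k$. ∎

### A.3 Proof of Proposition 4.3

Set

$$s=1/q,\qquad B=4^M,\qquad r=\lceil6M/\log_2q\rceil\le M/2.$$

We call $\{j\}\times[q]$ the $j$-th *group* of $\mathcal I$.

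**Step 1: the filter.** There are sets $F_1,\dots,F_B\subseteq\mathcal I$, each of size $M$, such that every $U$ with $|U|\le Mq/4$ is disjoint from some $F_\ell$.

To see this, choose the sets independently and uniformly. Fix $U$ and draw the elements of $F_\ell$ one at a time. Each avoids $U$ with conditional probability at least $3/4-1/q\ge1/2$. So all $B$ sets meet $U$ with probability at most $(1-2^{-M})^B\le\exp(-2^M)$. There are at most $2^{Mq}\le2^{M^2}<\exp(2^M)$ choices of $U$, and a union bound proves the claim.

**Step 2: the matrices.** Use one coordinate $y_S$ for each $S\subseteq\mathcal I$ with $|S|\le r$ and at most one element in each group. When $|S|=r$, add coordinates $y_{S,\ell}$ for $\ell\in[B]$. Since $q^r\le q2^{6M}\le2^{7M}$, the dimension is at most

$$2^Mq^r(1+B)\le2^{11M}.$$

Let $v$ be the coordinate vector of $S=\emptyset$.

For $a\in[q]$, define $f_a\in\mathbb R^q$ by $f_a(a')=\mathbb 1[a'=a]-\frac1{q+1}$. Then $\|f_a\|\le1$. For $i=(j,a)$, define $D_i$ by

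$$(D_iy)_S=\begin{cases}
0,&S\text{ meets group }j,\\[2pt]
s\,y_S-\sum_{a'}f_a(a')\,y_{S\cup\{(j,a')\}},&S\text{ misses group }j,\ |S|<r,\\[2pt]
s\,y_S-\dfrac{s}{8\sqrt B}\sum_{\ell}y_{S,\ell},&S\text{ misses group }j,\ |S|=r,
\end{cases}$$

$$(D_iy)_{S,\ell}=\mathbb 1[i\in F_\ell]\,y_{S,\ell}.$$

The rows indexed by sets $S$ have disjoint supports and squared norm at most $2$. The remaining rows form a coordinate projection. Hence $\|D_i\|^2\le3$, and $C_i=D_i/2$ has norm at most $1$.

**Step 3: the mean.** Write the mean of the $D_i$ as $D_0-E_1-E_2$, with the following three parts.

- $D_0$ is diagonal. Its entry at $S$ is $s(1-|S|/M)\ge s/2$, and its entry at $(S,\ell)$ is $|F_\ell|/(Mq)=s$.
- $E_1$ has the entry $\frac1{Mq}\sum_af_a(a')=\frac1{Mq(q+1)}$ at each position $(S,S\cup\{(j,a')\})$. There are at most $Mq$ such entries per row and $M$ per column. Hence $\|E_1\|\le q^{-3/2}\le s/8$.
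- $E_2$ contains the entries in row $S$ and column $(S,\ell)$. Its rows have disjoint supports and norm at most $s/8$.

The smallest singular value of the mean is thus at least $s/4$. So $(C_i)$ is $8q$-admissible.

**Step 4: a common kernel vector.** For $U\subseteq\mathcal I$, let $U_j=\{a:(j,a)\in U\}$ and $u_j=|U_j|$. Define

$$z_j=s\,\frac{q+1}{q+1-u_j}\,\mathbb 1_{U_j}\in\mathbb R^q,\qquad\Lambda=\sum_{j=1}^M\|z_j\|^2.$$

Then $\langle f_a,z_j\rangle=s$ for every $a\in U_j$.

Suppose that $|U|\le Mq/4$, and choose $\ell^*$ with $F_{\ell^*}\cap U=\emptyset$. Set

$$w_S=\prod_{(j,a)\in S}z_j(a),\qquad w_{S,\ell}=8\sqrt B\,w_S\,\mathbb 1[\ell=\ell^*].$$

For $i=(j,a)\in U$, we check the three kinds of nonzero rows of $D_i$:

- A row $S$ with $|S|<r$ gives $w_S(s-\langle f_a,z_j\rangle)=0$.
- A row $S$ with $|S|=r$ gives $sw_S-sw_S=0$.
- A row $(S,\ell)$ gives $0$, because $i\notin F_{\ell^*}$.

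Thus $w$ lies in the common kernel, and $\langle w,v\rangle=1$.

The sum of $w_S^2$ over $|S|=t$ is the $t$-th elementary symmetric polynomial in the numbers $\|z_j\|^2$. It is at most $\Lambda^t/t!$. Therefore

$$\|w\|^2\le e^\Lambda+64B\,\Lambda^r/r!.\tag{4}$$

**Step 5: the vector is usually short.** Let $U$ satisfy (3). Then

$$\mathbb Eu_j\le2^{-12}q,\qquad\mathbb P[u_j>q/2]\le2^q\,2^{-6q}=2^{-5q}.$$

If $u_j\le q/2$, then $\|z_j\|^2\le4s^2u_j$. In all cases, $\|z_j\|^2\le s^2q(q+1)^2\le4q$. Consequently,

$$\mathbb E\|z_j\|^2\le2^{-10}/q+4q\,2^{-5q}\le2^{-9}/q.$$

Put $\theta=M/(64q)\ge1/64$. By Markov's inequality, each of the events $\Lambda>\theta$ and $|U|>Mq/4$ has probability at most $1/8$.

Suppose neither occurs. Then $e\Lambda/r\le(\log_2q)/q\le q^{-1/2}$, so

$$\Lambda^r/r!\le(e\Lambda/r)^r\le q^{-r/2}\le2^{-3M}.$$

Now (4) gives $\|w\|^2\le e^\theta+2^{6-M}\le e^\theta+\theta\le e^{2\theta}$. Hence $\|P_Uv\|^2\ge e^{-M/(32q)}$. ∎

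## B Proofs of Main Theorems

Throughout, $\Delta=x-x^*$ denotes the current error and $\Delta^+$ the error after one step.

### B.1 Proof of Theorem 6.1

For Algorithm 1,

$$\|\Delta^+\|^2=\|\Delta\|^2-2\|J_i\Delta\|^2+\|J_i^\top J_i\Delta\|^2\le\|\Delta\|^2-\|J_i\Delta\|^2.$$

By Jensen's inequality, $\mathbb E_i\|J_i\Delta\|^2\ge\|J\Delta\|^2\ge\kappa^{-2}\|\Delta\|^2$. Iterating proves the upper bound.

For the lower bound, fix $s\in(1/\kappa,1)$ and use the subset game with $r=k$. By Proposition 4.2, it is $\kappa$-admissible for large $n$. Propositions 4.1 and 4.2 then give $R_k(\kappa)\ge(1-s^2)^k$. Let $s\downarrow1/\kappa$. ∎

### B.2 Proof of Theorem 6.2

**Lemma B.1.** Let $G\in\mathbb R^{2d\times2d}$, and let $i_1,i_2,\dots$ be independent uniform indices. Let $\Pi_k$ be the orthogonal projector onto $\bigcap_{t\le k}\ker(J_{i_t}G)$. Then

$$\mathbb E\|G\Pi_k\|_F^2\le(1-1/\kappa)^k\|G\|_F^2.$$

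*Proof.* Condition on the first $k$ indices and put $X=G\Pi_k$. Let $Q_i$ be the orthogonal projector onto the row space of $J_iX$, which lies in the range of $\Pi_k$. If the next index is $i$, then $\Pi_{k+1}=\Pi_k-Q_i$, so

$$\|G\Pi_{k+1}\|_F^2=\|X\|_F^2-\|XQ_i\|_F^2.$$

Since $\mathbb E_iJ^{-1}J_i=I$ and $J_iX=J_iXQ_i$,

$$\|X\|_F^2=\mathbb E_i\langle X,J^{-1}J_iX\rangle_F=\mathbb E_i\langle XQ_i,J^{-1}J_iXQ_i\rangle_F\le\kappa\,\mathbb E_i\|XQ_i\|_F^2.$$

Combine the two displays and iterate. ∎

**Upper bounds.** Reading all $n$ components determines $x^*$. By Theorem 6.1 and Markov's inequality, $\lceil\kappa^2\ln(3/\epsilon)\rceil$ samples also suffice.

For the third bound, apply Lemma B.1 with $G=I$. The common kernel of the sampled Jacobians has expected dimension at most $2d(1-1/\kappa)^k$. When this kernel is zero, $x^*$ is the unique minimizer in Algorithm 2. So $\lceil\kappa\ln(6d)\rceil$ samples suffice.

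**Lower bound.** Put

$$h=\min\{n/\kappa,\ \kappa\ln(1/\epsilon),\ \log_2d\}.$$

We must show that $N=\Omega(\kappa h)$. Suppose an admissible family satisfies $\mathbb P[\|P_Tv\|^2>\epsilon]\ge3/4$ for a uniform $k$-subset $T$. Proposition 4.1 then gives a failure probability of at least $3/8$, so $N\ge k+1$. A family of smaller dimension can be extended to dimension $d$ by appending an identity block to every matrix.

*Case 1: $h\le11\cdot2^{16}$.* Take $\lceil n/\kappa\rceil$ identity matrices and let the other matrices be zero. For $k=\lfloor\min\{n,\kappa\}/8\rfloor$, the set $T$ contains an identity with probability at most $k(1/\kappa+1/n)\le1/4$. Otherwise $P_Tv=v$. Thus, for all parameter values,

$$N\ge\min\{n,\kappa\}/8\ge\kappa\min\{h,1\}/8.\tag{5}$$

This proves the claim when $h$ is bounded.

*Case 2: $h>11\cdot2^{16}$ and $\kappa\ge9\cdot2^{16}$.* Apply Proposition 4.3 with

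$$M=\lfloor h/11\rfloor,\qquad q=\min\{M,\lfloor\kappa/9\rfloor\}.$$

The dimension is at most $2^{11M}\le d$. Since $\kappa M\le n$, the integer $m=\lceil8n/(\kappa M)\rceil$ is at most $9n/(\kappa M)$. Hence $mMq\le n$.

Take $m$ copies of each $C_i$ and fill the remaining positions with zero matrices. The mean has smallest singular value at least

$$\frac{mMq}{n}\cdot\frac1{8q}\ge\frac1\kappa.$$

Let $k=\lfloor2^{-16}\kappa M\rfloor$, and let $U$ consist of the $i\in\mathcal I$ that have a copy in $T$. A union bound over the choices of copies gives

$$\mathbb P[W\subseteq U]\le(mk/n)^{|W|}\le2^{-12|W|}.$$

So $\|P_Tv\|^2\ge e^{-M/(32q)}$ with probability at least $3/4$.

This value exceeds $\epsilon$. If $q=M$, it equals $e^{-1/32}>1/2$. Otherwise $q\ge\kappa/10$ and $M\le\kappa\ln(1/\epsilon)/11$, so $M/(32q)<\ln(1/\epsilon)$. We conclude that $N>2^{-16}\kappa M=\Omega(\kappa h)$.

*Case 3: $2\le\kappa<9\cdot2^{16}$.* Let

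$$k=\big\lfloor\min\{n/200,\ \tfrac12\ln(1/\epsilon),\ \tfrac1{100}\log_2d\}\big\rfloor.$$

As $\kappa$ is bounded, it suffices to prove $N\ge k+1$. For $k=0$ this follows from (5).

For $k\ge1$, take the subset game with $100k$ components, $r=k$ and $s=0.9$. Its dimension is at most $2^{100k}\le d$, and its mean has smallest singular value at least $0.79$. Repeat each matrix $\lfloor n/(100k)\rfloor\ge2$ times and fill the remaining positions with zeros. The copies occupy at least $2/3$ of the positions, so the new family is $2$-admissible. By Proposition 4.2, every $k$-subset satisfies $\|P_Tv\|^2\ge0.19^k>e^{-2k}\ge\epsilon$. ∎

### B.3 Proof of Theorem 6.3

Use the subset game with

$$s=2/\kappa,\qquad r=\Big\lceil\frac{2\ln(1/\tau)}{\eta\ln\kappa}\Big\rceil,\qquad n=r\lceil4\kappa^2\rceil.$$

It is $\kappa$-admissible because $r/n+\sqrt{r/n}\le1/\kappa$. Its dimension is at most $(en/r)^r\le\kappa^{4r}\le\kappa^4\tau^{-8/\eta}$.

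Let $T$ be the set of sampled indices. Take $w$ from Proposition 4.2 and put $u=w/\|w\|$. Since $\beta^2\ge3/4$, we have $ks^2/\beta^2\le\kappa^{-\eta}/3$. Therefore

$$\|A_iu\|\le\kappa^{-\eta r/2}\le\tau\quad(i\in T),\qquad\langle u,v\rangle^2\ge(1+s^2/\beta^2)^{-k}\ge e^{-1/3}.$$

Consider the game with data $(A_iV^\top,-A_iv,0)$, where $V$ is Haar distributed. The adversary reports

$$\big(A_i(I-uu^\top)V^\top,\ -A_i(I-uu^\top)v,\ 0\big),$$

which is a permitted perturbation. These reports do not change when $V$ is replaced by $V(I-2uu^\top)$, while the equilibrium moves by $2|\langle u,v\rangle|$. As in Appendix A.1, the expected squared error is at least $e^{-1/3}>1/2$.

For the last claim, mark perturbed quantities with a tilde. The two runs of Algorithm 1 satisfy

$$\tilde\Delta^+-\Delta^+=(I-\tilde J_i^\top\tilde J_i)(\tilde\Delta-\Delta)+(J_i^\top J_i-\tilde J_i^\top\tilde J_i)\Delta-\tilde J_i^\top\tilde\xi_i(x^*).$$

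The first matrix has norm at most $1$, and the second at most $2\tau$. Also $\|\Delta\|\le1$ by Appendix B.1, and $\|\tilde\xi_i(x^*)\|\le3\tau$. So the distance between the runs grows by at most $5\tau$ per step. ∎

### B.4 Proof of Proposition 6.4

**(a)** With $u=J_i\Delta$,

$$\|\Delta^+\|^2=\|\Delta\|^2-\langle\Delta,u\rangle-\|u\|^2+\tfrac14\|u+J_i^\top u\|^2\le\|\Delta\|^2-\langle\Delta,J_i\Delta\rangle.$$

Take expectations and iterate.

**(b)** Draw $k$ independent uniform indices, and let $K$ be the vertical stack of their Jacobians. The samples reveal $Kx^*$, because $J_ix^*=-\xi_i(0)$. Consider estimators $\hat x=WKx^*$, with one matrix $W$ for each index sequence. For $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le1$, put

$$\phi(W,\Sigma)=\mathbb E\operatorname{tr}\big[(I-WK)\Sigma(I-WK)^\top\big].$$

The error of the estimator is $\phi(W,x^*x^{*\top})$. The function $\phi$ is continuous, convex in $W$ and linear in $\Sigma$, and $\Sigma$ ranges over a compact convex set. The minimax theorem (Sion, 1958) therefore gives $\inf_W\max_\Sigma\phi=\max_\Sigma\inf_W\phi$.

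Given $\Sigma$, choose $G=\Sigma^{1/2}$ and $W=G(KG)^\dagger$. Then $(I-WK)G=G\Pi_k$, and Lemma B.1 gives $\phi\le(1-1/\kappa)^k$.

**(c)** We have $\|\nabla\mathcal H_{i,j}\|\le\|\Delta\|$ and $\mathbb E\langle\nabla\mathcal H_{i,j},\Delta\rangle=\|J\Delta\|^2$. So a step of size $\gamma\ge0$ satisfies

$$\mathbb E\|\Delta^+\|^2\le(1-2\gamma\kappa^{-2}+\gamma^2)\|\Delta\|^2.$$

The factor has minimum $1-\kappa^{-4}$, attained at $\gamma=\kappa^{-2}$.

Now take $d=1$, $\|x^*\|=1$, and $A_i\in\{-1,1\}$ with mean $1/\kappa$. Then $\nabla\mathcal H_{i,j}=A_iA_j\Delta$, and the display holds with equality for every real $\gamma$. ∎

### B.5 Proof of Corollary 6.5

**Lower bound.** The first term follows from Theorem 6.2. For the second, we may assume that $\kappa^2\sigma^2\ge16\epsilon$. Choose a rational $\delta$ with $\sqrt\epsilon<\kappa\sigma\delta\le2\sqrt\epsilon$, so that $\delta\le1/2$.

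Take $d=1$, $A_i=1/\kappa$ and $c_i=0$. Let the $b_i\in\{-\sigma,\sigma\}$ be randomly ordered, with mean either $\sigma\delta$ or $-\sigma\delta$. The two equilibria are more than $2\sqrt\epsilon$ apart, so a successful method identifies the sign. As $n\to\infty$, the samples converge in total variation to independent coin tosses of bias $\pm\delta$. Pinsker's inequality then gives $k=\Omega(\delta^{-2})=\Omega(\kappa^2\sigma^2/\epsilon)$.

**Upper bound.** At stage $t$, let $\hat\xi$ and $\hat J$ be averages over $m_t=\lceil64\kappa^2\max\{1,4^t\sigma^2\}\rceil$ fresh independent samples. With $\lambda=1/(2\kappa)$, take the proximal Hamiltonian step

$$x^{t+1}=\arg\min_x\ \|\hat\xi(x)\|^2+\lambda^2\|x-x^t\|^2.$$

Put $Z=(\hat J^\top\hat J+\lambda^2I)^{-1}$. Then

$$\Delta^+=\lambda^2Z\Delta-Z\hat J^\top\hat\xi(x^*),\qquad\|\lambda^2Z\|\le1,\qquad\|Z\hat J^\top\|\le\frac1{2\lambda}.$$

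Write $\Delta=J^\top u=\hat J^\top u+(J-\hat J)^\top u$, where $\|u\|\le\kappa\|\Delta\|$. This gives

$$\|\Delta^+\|\le\tfrac14\|\Delta\|+\|(J-\hat J)^\top u\|+\kappa\|\hat\xi(x^*)\|.$$

The vector $u$ is independent of the fresh samples. Hence $\rho_t=(\mathbb E\|x^t-x^*\|^2)^{1/2}$ satisfies

$$\rho_{t+1}\le\Big(\frac14+\frac{\kappa}{\sqrt{m_t}}\Big)\rho_t+\frac{\kappa\sigma}{\sqrt{m_t}}\le\frac38\rho_t+\frac{2^{-t}}8.$$

By induction, $\rho_t\le2^{-t}$. Stop when $4^{-t}\le\epsilon/3$ and apply Markov's inequality. The total number of samples is $O(\kappa^2\log(1/\epsilon)+\kappa^2\sigma^2/\epsilon)$. ∎
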